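# Optimal Adaptive Policies for Sequential Allocation with Dependent Rewards

Claude

*Autonomous unpublished manuscript*

We study sequential sampling from $m$ populations when the outcomes of each population form a stationary process of unknown law, which need be neither independent nor Markov. We obtain a lower bound for all uniformly fast convergent policies, and index policies that attain it at every parameter value, in two regimes. (i) Under a short memory condition, an inferior population is sampled $(1+o(1))\log n/K$ times on average, where $K$ is a minimal relative entropy rate. This extends the theorem of Burnetas and Katehakis to nonparametric mixing families, hidden Markov models, and autoregressions. (ii) For normal populations with long memory of exponent $\alpha\in(0,1)$, the optimal number of samples is $(1+o(1))(\log n/K)^{1/\alpha}$, with $K$ explicit. It is attained without knowledge of $\alpha$ or of the spectral density.

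## 1. INTRODUCTION

For $a=1,\dots,m$, let $Y_{a1},Y_{a2},\dots$ be a stationary sequence whose law $\theta_a$ is an unknown member of a known family $\Theta_a$. One population is sampled in each period, and the $j$th sample from population $a$ pays $Y_{aj}$. Thus a sequence advances only when it is sampled. We seek a rule whose loss over $n$ periods, relative to the population with the largest mean, grows as slowly as possible.

For i.i.d. outcomes and one-parameter families, the problem was solved by Lai and Robbins [15]. Burnetas and Katehakis [6, Theorem 1] found the general form of the lower bound: an inferior population must be sampled about $\log n/K_a$ times, where $K_a$ is the least Kullback–Leibler information between its law and a law that would make it the best. They also showed that index policies attain the bound under three conditions, (A1)–(A3).

The bound has since been attained for bounded outcomes [14], under moment constraints [3], and for normal outcomes with unknown variance [9]. Recently Ramdas [19] characterized the classes with positive information numbers for which it is attainable. All of these results assume independent outcomes.

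For dependent outcomes, the sharp results known to us concern observed Markov chains. One-parameter families of finite chains are treated in [4, 17]. The related problem of uniformly recurrent controlled chains with a compact parameter space is treated in [13].

This paper removes both the independence and the Markov assumptions.

(a) We prove the lower bound, and its attainment by index policies, for stationary ergodic populations that satisfy a decoupling inequality. The families may be nonparametric and undominated.

(b) For normal populations with long memory, we show that logarithmic regret is impossible for uniformly fast convergent policies, and we determine the optimal rate and constant. In the i.i.d. case an unknown variance raises the optimal constant. Under long memory, ignorance of the whole spectral density costs nothing to first order.

(c) We verify the conditions for bounded mixing processes, hidden Markov models with arbitrary emission laws, and finite Markov chains of any given order.

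(d) For normal autoregressions with all parameters unknown, we find the optimal constant in closed form.

The results are asymptotic, and the indices are not designed for efficient computation. Our conditions are sufficient ones; we claim no improvement of the criterion of [19] in the i.i.d. case.

Several tools are borrowed. The change of measure and the counting argument follow [6, 15]. Tests against weakly compact sets of i.i.d. laws appear in [18], and the calibration of tests on a slowly increasing cover of the null hypothesis appears in [19]. The decoupling inequality and its use with sliding blocks come from the theory of hypermixing processes [8]. For long memory we use the estimator of Adenstedt [2] and a Haar wavelet estimate of the kind studied in [1].

For logarithmic regret under dependence, without the optimal constant, see [16, 20]. For the sensitivity to dependence of policies designed for i.i.d. outcomes, see [12].

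## 2. THE MODEL

### 2.1. Populations and Policies

Each $\Theta_a$ is a set of laws of stationary ergodic real sequences with finite mean $\mu(\theta)$. It carries the topology of weak convergence on $\mathbb R^{\mathbb N}$, which is metrizable. The $m$ sequences are independent of one another, and $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$ ranges over $\Theta_1\times\dots\times\Theta_m$. We drop the subscript $a$ when only one population is involved.

A *policy* $\pi$ selects a population at each time $t=0,1,\dots$, using the past observations and an auxiliary random variable independent of the sequences. Let $T_n(a)$ be the number of selections of $a$ before time $n$.

*Remark 1.* The event $\{T_n(a)\le k\}$ is determined by $Y_{a1},\dots,Y_{ak}$, the other sequences, and the auxiliary variable. To see this, run the policy until it reaches time $n$ or asks for $Y_{a,k+1}$.

### 2.2. Unobservable Quantities

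(1) Let $\mu^*=\max_a\mu(\theta_a)$ and $\Delta_a=\mu^*-\mu(\theta_a)$. Population $a$ is *inferior* if $\Delta_a>0$, and *optimal* otherwise.

(2) Let $D_k(\theta,\lambda)$ be the Kullback–Leibler information between the laws of $(Y_1,\dots,Y_k)$ under $\theta$ and $\lambda$. When it is finite, let $\Lambda_k(\theta,\lambda)$ be the log likelihood ratio, so that $\mathbf E_\theta\Lambda_k=D_k$. The *relative entropy rate* is
$$I(\theta,\lambda)=\limsup_{k\to\infty}D_k(\theta,\lambda)/k .$$

(3) A population has *long memory* if its family is closed under addition of a constant to all outcomes, and each member is Gaussian with
$$\operatorname{Cov}(Y_1,Y_{1+j})=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ijx}\,|1-e^{ix}|^{\alpha-1}\varphi(x)\,dx. \tag{2.1}$$
Here $0<\alpha<1$, and $\varphi$ is an even measurable function lying between two positive constants, with $\varphi(x)=\sigma^2+O(|x|^\beta)$ for some $\beta\in(0,1]$. The quantities $\alpha,\varphi,\sigma,\beta$ and all bounds depend on $\theta$. The family may consist of all such laws. For these populations we put, for $z>\mu(\theta)$,
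$$w(\theta,z)=\frac{(z-\mu(\theta))^2}{2\sigma^2\kappa(\alpha)},\qquad \kappa(\alpha)=\frac{\Gamma(\alpha)\Gamma(1+\alpha)}{\Gamma((1+\alpha)/2)^2}. \tag{2.2}$$

(4) For every other population we put $\alpha=1$ and
$$w(\theta,z)=\inf\{I(\theta,\lambda):\lambda\in\Theta,\ \mu(\lambda)>z\}. \tag{2.3}$$

(5) Let $\alpha_a$ be the exponent of $\theta_a$. For inferior $a$ let $K_a=w_a(\theta_a,\mu^*)$, and for $n\ge2$ let
$$M_n(\boldsymbol\theta)=\sum_{a:\Delta_a>0}\Delta_a\Big(\frac{\log n}{K_a}\Big)^{1/\alpha_a}.$$
We use the conventions $\inf\varnothing=\infty$, $1/\infty=0$, and $1/0=\infty$.

### 2.3. Optimality Criteria

The *regret* is $R_n^\pi(\boldsymbol\theta)=\sum_a\Delta_a\mathbf E^\pi_{\boldsymbol\theta}T_n(a)$. Following [6], we call $\pi$ *uniformly fast convergent* (UF) if $R_n^\pi(\boldsymbol\theta)=o(n^\varepsilon)$ for all $\boldsymbol\theta$ and all $\varepsilon>0$. A UF policy $\pi^0$ has *uniformly maximal convergence rate* (UM) if
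$$\limsup_{n\to\infty}R_n^{\pi^0}(\boldsymbol\theta)/R_n^\pi(\boldsymbol\theta)\le1$$
for every UF policy $\pi$ and every $\boldsymbol\theta$ with $0<M_n(\boldsymbol\theta)<\infty$.

Let $V_n^\pi(\boldsymbol\theta)$ be the expected sum of the first $n$ rewards. For i.i.d. outcomes, $V_n^\pi=n\mu^*-R_n^\pi$. Under dependence there is an additional term, which we control under either of two conditions on $\boldsymbol\theta$. Write $S_a(k)=\sum_{j\le k}(Y_{aj}-\mu(\theta_a))$.

(R1) For every $a$, $\mathbf E\max_{t\le n}|H_a(t,n)|=o(\log n)$, where $H_a(t,n)=\mathbf E[S_a(n)-S_a(t)\mid Y_{a1},\dots,Y_{at}]$.

(R2) The optimal population is unique, and $\sum_k\mathbf E(|S_a(k)|-\varepsilon k)^+<\infty$ for all $a$ and all $\varepsilon>0$.

## 3. THE MAIN THEOREM

The indices are formed from upper confidence bounds $u_{a,k}(\gamma)\in(-\infty,\infty]$, for $k\ge1$ and $\gamma\ge1$. Each is a function of $Y_{a1},\dots,Y_{ak}$ and is nondecreasing in $\gamma$. They are defined in (3.6) and (3.8) below. Let $\gamma_t=\log(t+3)+2\log\log(t+3)$. The index of $a$ at time $t$ is
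$$U_a(t)=u_{a,k}(\gamma_t+3\log k),\qquad k=T_t(a), \tag{3.1}$$
with $U_a(t)=\infty$ if $k=0$. Let $C_R$ be the class of policies that always select a population with the largest index.

We say that a population has *short memory* if it satisfies the following conditions, with $w$ given by (2.3).

*Condition B1.* $\Theta$ is the union of compact sets $\Theta^1\subset\Theta^2\subset\cdots$, and $\mu$ is continuous on each $\Theta^l$.

*Condition B2.* For every $l$ and $p>1$ there are an integer $g\ge0$ and a constant $C\ge1$ such that
$$\mathbf E_\theta\prod_{i=1}^NF_i\le C^N\prod_{i=1}^N(\mathbf E_\theta F_i^p)^{1/p},\qquad \theta\in\Theta^l,\ N\ge1. \tag{3.2}$$
Here the $F_i$ are any nonnegative measurable functions of $N$ disjoint finite blocks of consecutive outcomes, with at least $g$ outcomes omitted between successive blocks.

*Condition B3.* For all $z$ and $l$, the function $w(\cdot,z)$ is lower semicontinuous on $\{\theta\in\Theta^l:\mu(\theta)<z\}$. Also, $w_a(\theta_a,\cdot)$ is left continuous at $\mu^*$ for every $\boldsymbol\theta$ at which $a$ is inferior.

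*Remark 2.* (a) Independent outcomes satisfy (B2) with $g=0$ and $C=1$. Subsection 4.5 shows that (B2) cannot be replaced by strong mixing at an exponential rate.

(b) Condition (B3) plays the part of (A1) and of the continuity used in [6, Remark 4(b)]. Since $w$ is nondecreasing in $z$, it holds whenever $w$ is jointly lower semicontinuous on each set $\{(\theta,z)\in\Theta^l\times\mathbb R:\mu(\theta)<z\}$.

**THEOREM 1.** *Suppose that each population has either short or long memory.*

(1) *For every UF policy $\pi$, every $\boldsymbol\theta$, and every inferior $a$,*
$$\liminf_{n\to\infty}\frac{\mathbf E^\pi_{\boldsymbol\theta}T_n(a)}{(\log n)^{1/\alpha_a}}\ge K_a^{-1/\alpha_a}.$$

(2) *Every $\pi^0\in C_R$ is UF, and the following hold.*

(a) *For every $\boldsymbol\theta$ and every inferior $a$,*
$$\lim_{n\to\infty}\frac{\mathbf E^{\pi^0}_{\boldsymbol\theta}T_n(a)}{(\log n)^{1/\alpha_a}}=K_a^{-1/\alpha_a}.$$

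(b) *$R_n^{\pi^0}(\boldsymbol\theta)=(1+o(1))M_n(\boldsymbol\theta)+o(\log n)$ whenever $M_n(\boldsymbol\theta)<\infty$.*

(c) *$\pi^0$ is UM.*

(3) *If $\boldsymbol\theta$ satisfies* (R1) *or* (R2), *then for every policy*
$$V_n^\pi(\boldsymbol\theta)=n\mu^*-(1+o(1))R_n^\pi(\boldsymbol\theta)+o(\log n).$$

*Proof.* Propositions 3 and 4 show that both kinds of population have the following properties.

(C1) If $a$ is inferior and $r>K_a$, there is a $\lambda\in\Theta_a$ such that $\mu(\lambda)>\mu^*$, all $D_k(\theta_a,\lambda)$ are finite, and
$$\mathbf P_{\theta_a}\big(\Lambda_k(\theta_a,\lambda)>rk^{\alpha_a}\big)\to0.$$

(C2) For $\theta\in\Theta_a$ and $z<\mu(\theta)$ there is a $c<\infty$ such that
$$\mathbf P_\theta(u_{a,k}(\gamma)\le z)\le cke^{-\gamma}\qquad\text{for all }k\ge1,\ \gamma\ge1.$$

(C3) If $a$ is inferior, and $r=0$ or $0<r<K_a$, there is a $z<\mu^*$ such that
$$\sum_k\mathbf P_{\theta_a}\big(u_{a,k}(rk^{\alpha_a}+k^{\alpha_a/2})>z\big)<\infty.$$

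Part (1) is then Proposition 1. Proposition 2 gives the UF property and the upper bound in (2a), and part (1) gives the lower bound. Summing over $a$ proves (2b). A positive $M_n$ is at least of order $\log n$, so (2c) follows from (1) and (2b).

For part (3), note that
$$V_n^\pi=n\mu^*-R_n^\pi+\sum_a\mathbf E\,S_a(T_n(a)).$$
By Remark 1 and $\mathbf ES_a(n)=0$, we have $\mathbf ES_a(T_n(a))=-\mathbf EH_a(T_n(a),n)$. This settles the case (R1).

Under (R2), fix $\varepsilon>0$ and put $W_a=\sum_k(|S_a(k)|-\varepsilon k)^+$. For inferior $a$ we have $|S_a(T_n(a))|\le\varepsilon T_n(a)+W_a$. For the optimal population, apply the same bound to the backward sums $S_a(n)-S_a(n-k)$, each of which has the law of $S_a(k)$. This gives
$$|\mathbf ES_a(T_n(a))|\le\varepsilon\,\mathbf E(n-T_n(a))+\mathbf EW_a.$$
The total error is therefore at most $2\varepsilon R_n^\pi/\min_{\Delta_a>0}\Delta_a+\sum_a\mathbf EW_a$, and $\varepsilon$ is arbitrary. ∎

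**PROPOSITION 1.** *Property* (C1) *implies part* (1) *of Theorem 1.*

*Proof.* We may assume $K_a<\infty$. Take $K_a<r<r'$ and choose $\lambda$ by (C1). Let $\boldsymbol\lambda$ be $\boldsymbol\theta$ with $\theta_a$ replaced by $\lambda$. Put $k=\lfloor(\log n/r')^{1/\alpha_a}\rfloor$ and $A=\{T_n(a)\le k\}$.

Population $a$ is uniquely optimal under $\boldsymbol\lambda$, and $\pi$ is UF. Hence, for every $\varepsilon>0$,
$$\mathbf P^\pi_{\boldsymbol\lambda}(A)\le\frac{\mathbf E^\pi_{\boldsymbol\lambda}(n-T_n(a))}{n-k}=o(n^{\varepsilon-1}).$$
By Remark 1, changing the measure on $A$ involves only the first $k$ outcomes of $a$. Thus
$$\mathbf P^\pi_{\boldsymbol\theta}(A)\le\mathbf P_{\theta_a}(\Lambda_k>rk^{\alpha_a})+n^{r/r'}\mathbf P^\pi_{\boldsymbol\lambda}(A)\to0.$$
It follows that $\mathbf E^\pi_{\boldsymbol\theta}T_n(a)\ge(1-o(1))k$. Now let $r'\downarrow K_a$. ∎

**PROPOSITION 2.** *Assume* (C2) *and* (C3). *If $\pi^0\in C_R$ and $a$ is inferior, then $\mathbf E^{\pi^0}_{\boldsymbol\theta}T_n(a)=O((\log n)^{2/\alpha_a})$, and*
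$$\mathbf E^{\pi^0}_{\boldsymbol\theta}T_n(a)\le(\gamma_n/r)^{1/\alpha_a}+O(1)\qquad\text{for each }0<r<K_a.$$

*Proof.* Take $r$ and $z$ as in (C3), and let $a^*$ be optimal. If $a$ is selected at time $t$, then $U_a(t)>z$ or $U_{a^*}(t)\le z$. Each value of $T_t(a)$ occurs at no more than one selection of $a$. Therefore
$$T_n(a)\le1+\sum_{k\ge1}\mathbf 1\{u_{a,k}(\gamma_n+3\log k)>z\}+\sum_{t\ge0}\sum_{k\ge1}\mathbf 1\{u_{a^*,k}(\gamma_t+3\log k)\le z\}. \tag{3.3}$$
By (C2), the double sum has expectation at most $c\sum_te^{-\gamma_t}\sum_kk^{-2}<\infty$. By (C3) and monotonicity in $\gamma$, the first sum has expectation at most
$$\#\{k:rk^{\alpha_a}+k^{\alpha_a/2}<\gamma_n+3\log k\}+O(1).$$
Since $\log k=o(k^{\alpha_a/2})$, the choices $r=0$ and $r>0$ give the two assertions. ∎

### 3.1. The Indices under Short Memory

For rational $z$ and rational $r>0$, let
$$O_{z,0}=\{\theta:\mu(\theta)<z\},\qquad O_{z,r}=\{\theta\in O_{z,0}:w(\theta,z)>r\}.$$
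By (B1) and (B3), each of these sets meets $\Theta^l$ in a relatively open set, which is a countable union of compact sets. We can therefore list triples $(z_j,r_j,A_j)$, $j\ge1$, such that each $A_j$ is a compact subset of some $\Theta^l$ and, for all rational $z$ and $r\ge0$,
$$O_{z,r}=\bigcup\{A_j:z_j=z,\ r_j=r\}. \tag{3.4}$$

The set $B_{jl}=\{\lambda\in\Theta^l:\mu(\lambda)\ge z_j+1/l\}$ is compact and disjoint from $A_j$. If $r_j>0$, then $I>r_j$ on $A_j\times B_{jl}$. By Lemma 2(a) below, there are positive integers $k_1<k_2<\cdots$ and events $G_{jlk}\in\sigma(Y_1,\dots,Y_k)$ such that, for $j\le l$ and $k\ge k_l$,
$$\sup_{\lambda\in B_{jl}}\mathbf P_\lambda(G_{jlk})\le e^{-r_jk-\sqrt k},\qquad\sup_{\theta\in A_j}\mathbf P_\theta(G_{jlk}^c)\le k^{-2}. \tag{3.5}$$
Let $l(k)$ be the number of $l$ with $k_l\le k$. Then $l(k)\le k$ and $l(k)\to\infty$. Define
$$u_k(\gamma)=\inf\{z_j:\ j\le l(k),\ \gamma\le r_jk+\sqrt k,\ G_{j,l(k),k}\text{ occurs}\}. \tag{3.6}$$

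**PROPOSITION 3.** *A short memory population with the bounds* (3.6) *satisfies* (C1)–(C3).

*Proof.* For (C1), choose $\lambda$ with $\mu(\lambda)>\mu^*$ and $I(\theta_a,\lambda)<r$, and apply Lemma 2(c).

For (C2), fix $\theta$ and $z<\mu(\theta)$. For all large $k$ we have $\theta\in\Theta^{l(k)}$ and $\mu(\theta)\ge z+1/l(k)$. Then $\theta\in B_{j,l(k)}$ whenever $z_j\le z$, and (3.5) gives
$$\mathbf P_\theta(u_k(\gamma)\le z)\le l(k)e^{-\gamma}\le ke^{-\gamma}.$$
For the finitely many remaining $k$, we have $u_k(\gamma)=\infty$ once $\gamma$ exceeds a fixed constant. A large enough $c$ covers these cases.

For (C3), first let $0<r<K_a$. By left continuity there are rationals $z\in(\mu(\theta_a),\mu^*)$ and $r'>r$ with $w(\theta_a,z)>r'$. If $r=0$, take any rational $z$ in that interval and $r'=0$. By (3.4), there is a $j$ with $z_j=z$, $r_j=r'$, and $\theta_a\in A_j$. Once $l(k)\ge j$, (3.5) gives $\mathbf P_{\theta_a}(u_k(rk+\sqrt k)>z)\le k^{-2}$. ∎

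The next two lemmas use only (B1) and (B2). Neighborhoods are relative to $\Theta^l$. For a function $f$ on $\mathbb R^\ell$, write $f_j=f(Y_j,\dots,Y_{j+\ell-1})$ and $\bar f_M=M^{-1}\sum_{j\le M}f_j$.

**LEMMA 1.** *Let $\theta\in\Theta^l$, let $f$ be bounded and continuous, and let $s<\mathbf E_\theta f_1$. There are $\delta>0$ and a neighborhood $U$ of $\theta$ such that $\sup_{\theta'\in U}\mathbf P_{\theta'}(\bar f_M\le s)\le e^{-\delta M}$ for all large $M$.*

*Proof.* Take $s<s'<\mathbf E_\theta f_1$, and take $g,C$ from (B2) with $p=2$. Choose $t>0$ and $\rho<1$ with $C\exp(t(s'-\mathbf E_\theta f_1))<\rho$. By the ergodic theorem and bounded convergence, there is a $b\ge\ell+g$ with
$$C\big(\mathbf E_\theta\exp(2t(s'-\bar f_b))\big)^{1/2}<\rho.$$
The integrand is bounded and continuous, so the inequality persists on a neighborhood $U$.

Let $N=\lfloor M/(2b)\rfloor$, and divide $f_1,\dots,f_{2bN}$ into $2N$ consecutive groups of size $b$. The odd-numbered groups depend on blocks separated by at least $g$ outcomes. By (3.2) and Markov's inequality, their overall average is at most $s'$ with probability at most $\rho^N$, uniformly on $U$. The same is true of the even-numbered groups. Outside these two events, $\bar f_M\ge s'-O(b/M)>s$ for large $M$. ∎

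**LEMMA 2.** (a) *Let $A,B$ be disjoint compact subsets of $\Theta^l$, and let $r\ge0$. If $r>0$, assume that $I>r$ on $A\times B$. There are $\delta>0$ and events $G_k\in\sigma(Y_1,\dots,Y_k)$ such that, for all large $k$,*
$$\sup_{\lambda\in B}\mathbf P_\lambda(G_k)\le e^{-(r+\delta)k},\qquad\sup_{\theta\in A}\mathbf P_\theta(G_k^c)\le e^{-\delta k}. \tag{3.7}$$

(b) *$I$ is lower semicontinuous on $\Theta^l\times\Theta^l$.*

(c) *If $I(\theta,\lambda)<\infty$, then every $D_k(\theta,\lambda)$ is finite and $\Lambda_k/k\to I(\theta,\lambda)$ in $L^1(\mathbf P_\theta)$.*

*Proof.* (a) We first obtain (3.7) on neighborhoods $U$ and $V$ of given points $\theta\in A$ and $\lambda\in B$.

Suppose $r=0$. Since $\theta\ne\lambda$, there are $\ell$, a bounded continuous $f$ on $\mathbb R^\ell$, and $s$ with $\mathbf E_\lambda f_1<s<\mathbf E_\theta f_1$. Take $G_k=\{\bar f_{k-\ell}>s\}$, and apply Lemma 1 to $f$ at $\theta$ and to $-f$ at $\lambda$.

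Suppose $r>0$. Choose $p>1$ with $I(\theta,\lambda)/p>r$, and take $g,C$ from (B2). By the definition of $I$, there is an $\ell$ with $D_\ell(\theta,\lambda)/p-\log C>rd$, where $d=\ell+g$. The Donsker–Varadhan formula [11, Lemma 6.2.13] states that $D_\ell(\theta,\lambda)$ is the supremum of $\mathbf E_\theta f_1-\log\mathbf E_\lambda e^{f_1}$ over bounded continuous $f$ on $\mathbb R^\ell$. Adding a constant to $f$, we obtain $f$ and $s$ with
$$\mathbf E_\lambda e^{f_1}<1,\qquad s<\mathbf E_\theta f_1,\qquad s/p-\log C>rd.$$
Let $V=\{\lambda'\in\Theta^l:\mathbf E_{\lambda'}e^{f_1}<1\}$, $N=\lfloor k/d\rfloor-1$, and $G_k=\{\bar f_{Nd}>s\}$. For $\lambda'\in V$, convexity and (3.2) give
$$\mathbf E_{\lambda'}e^{N\bar f_{Nd}/p}\le\frac1d\sum_{j=1}^d\mathbf E_{\lambda'}\prod_{i=0}^{N-1}e^{f_{j+id}/p}\le C^N.$$
Hence $\mathbf P_{\lambda'}(G_k)\le\exp(-N(s/p-\log C))$, which yields the first bound in (3.7) on $V$. Lemma 1 yields the second bound on some $U$.

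We now pass to $A$ and $B$. For fixed $\theta$, cover $B$ by finitely many sets $V$. Intersect the corresponding events, and intersect the corresponding sets $U$. Then cover $A$ by finitely many of the resulting neighborhoods, and take the union of their events. These operations multiply the error probabilities by constants, which are absorbed by decreasing $\delta$.

(b) Suppose $I(\theta,\lambda)>r>0$, and take $U,V,G_k$ as above. By the data processing inequality,
$$D_k(\theta',\lambda')\ge\mathbf P_{\theta'}(G_k)\log\frac1{\mathbf P_{\lambda'}(G_k)}-\log2.$$
Thus $I>r$ on $U\times V$.

(c) Write $I=I(\theta,\lambda)$. The $D_k$ are nondecreasing, hence finite. If $0<r<I$, part (a) gives
$$\mathbf P_\theta(\Lambda_k\le rk)\le\mathbf P_\theta(G_k^c)+e^{rk}\mathbf P_\lambda(G_k)\to0.$$
Also $\mathbf E_\theta\Lambda_k^-\le1$, because $\mathbf P_\theta(\Lambda_k<-x)\le e^{-x}$. These facts imply $\mathbf E_\theta(I-\Lambda_k/k)^+\to0$, including when $I=0$. Finally,
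$$\mathbf E_\theta(\Lambda_k/k-I)^+=D_k/k-I+\mathbf E_\theta(I-\Lambda_k/k)^+,$$
and the right side has upper limit zero. ∎

Part (c) is a theorem of Shannon–McMillan type; compare [5].

### 3.2. The Indices under Long Memory

Let $\omega_\alpha$ be the beta density with both parameters equal to $(1+\alpha)/2$. For a sample of size $k$, define
$$c_j(\alpha)=\int_0^1\binom{k-1}{j-1}s^{j-1}(1-s)^{k-j}\omega_\alpha(s)\,ds,\qquad\hat\mu_k(\alpha)=\sum_{j=1}^kc_j(\alpha)Y_j.$$
The weights are nonnegative and sum to one. We use the following result of Adenstedt [2]. *If $\varphi\equiv1$ in* (2.1), *then $\hat\mu_k(\alpha)$ has the least variance among linear combinations of $Y_1,\dots,Y_k$ with coefficients summing to one, and this variance is*
$$v_k(\alpha)=\kappa(\alpha)\,\Gamma(k)/\Gamma(k+\alpha).$$
In particular, $k^\alpha v_k(\alpha)\to\kappa(\alpha)$ locally uniformly in $\alpha\in(0,1)$.

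To estimate $\alpha$ and $\sigma^2$, put $b=\lceil\exp\sqrt{\log k}\,\rceil$ and $N=\lfloor k/2\rfloor$. When $k>b^9$, define for $d\in\{b,2b\}$
$$Z_j(d)=\sum_{i=0}^{d-1}(Y_{j+i}-Y_{j+d+i}),\qquad\hat A(d)=\frac1N\sum_{j=1}^NZ_j(d)^2.$$
These use only $Y_1,\dots,Y_k$. Let $\hat\alpha$ be a point of the grid $\{1/k,\dots,(k-1)/k\}$ nearest to $2-\log_2(\hat A(2b)/\hat A(b))$, and let
$$\hat\sigma^2=\frac{\hat A(b)\,b^{\hat\alpha-2}}{\chi(\hat\alpha)},\qquad\chi(\alpha)=\frac1{2\pi}\int_{\mathbb R}|1-e^{iy}|^4|y|^{\alpha-3}\,dy.$$
Set $u_k(\gamma)=\infty$ if $\gamma\ge k/b^9$. For $1\le\gamma<k/b^9$, set
$$u_k(\gamma)=\hat\mu_k(\hat\alpha)+\Big(2\Big(1+\frac1{\log k}\Big)\hat\sigma^2v_k(\hat\alpha)\,\gamma\Big)^{1/2}. \tag{3.8}$$

Below, $\eta_k=(\log k)^{-3}$, and constants may depend on the true law.

**PROPOSITION 4.** *A long memory population with the bounds* (3.8) *satisfies* (C1)–(C3).

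*Proof.* For (C1), let $\lambda$ be $\theta_a$ shifted by $x>\Delta_a$. Let $\Sigma_k$ be the covariance matrix of $k$ consecutive outcomes, and put $h_k=\mathbf 1'\Sigma_k^{-1}\mathbf 1$. Under $\theta_a$, the variable $\Lambda_k$ is normal with mean $x^2h_k/2$ and variance $x^2h_k$. By Lemma 3(b),
$$\Lambda_k/k^\alpha\to x^2/(2\sigma^2\kappa(\alpha))\quad\text{in probability}.$$
The limit is less than $r$ when $x$ is close enough to $\Delta_a$.

For (C2), let $\Omega_k=\{|\hat\alpha-\alpha|\le\eta_k,\ |\hat\sigma^2/\sigma^2-1|\le\eta_k\}$. For nonrandom $\alpha'$, put $q_k(\alpha')=\operatorname{Var}_\theta\hat\mu_k(\alpha')$. By Lemma 3(a), for large $k$,
$$(1+1/\log k)\,\hat\sigma^2v_k(\hat\alpha)\ge q_k(\hat\alpha)\quad\text{on }\Omega_k.$$
For such $k$ and for $\gamma<k/b^9$, Lemma 4 and a union bound over the grid give
$$\mathbf P_\theta(u_k(\gamma)\le\mu(\theta))\le\mathbf P_\theta(\Omega_k^c)+\sum_{\alpha'}\mathbf P_\theta\Big(\hat\mu_k(\alpha')-\mu(\theta)\le-\sqrt{2q_k(\alpha')\gamma}\Big)\le ke^{-\gamma}.$$
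The finitely many remaining $k$ are covered by enlarging $c$, as in Proposition 3.

For (C3), let $\gamma=rk^\alpha+k^{\alpha/2}$. Since $\alpha<1$ and $b=k^{o(1)}$, we have $\gamma<k/b^9$ for large $k$. Since $k^{\eta_k}\to1$, the square root in (3.8) converges, uniformly on $\Omega_k$, to
$$\rho=(2\sigma^2\kappa(\alpha)r)^{1/2}<\Delta_a.$$
Choose $z\in(\mu(\theta_a)+\rho,\mu^*)$. By Lemma 3(a), $q_k(\alpha')=O(k^{-\alpha})$ uniformly for $|\alpha'-\alpha|\le\eta_k$. A union bound over these grid points gives, for some $c>0$ and all large $k$,
$$\mathbf P_{\theta_a}(u_k(\gamma)>z)\le e^{-k/b^9}+ke^{-ck^\alpha}.$$
The right side is summable. ∎

**LEMMA 3.** *Under* (2.1), *the following hold.*

(a) *Uniformly for $|\alpha'-\alpha|\le\eta_k$,*
$$\operatorname{Var}\hat\mu_k(\alpha')\le\sigma^2v_k(\alpha')\big(1+O((\log k)^{-2})\big).$$

(b) *$1/h_k\sim\sigma^2\kappa(\alpha)k^{-\alpha}$.*

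*Proof.* For a real vector $c$, put $\hat c(x)=\sum_jc_je^{ijx}$ and
$$Q_\varphi(c)=\operatorname{Var}\sum_jc_jY_j=\frac1{2\pi}\int_{-\pi}^\pi|\hat c(x)|^2|1-e^{ix}|^{\alpha-1}\varphi(x)\,dx.$$

(a) Let $c=c(\alpha')$, so that $|\hat c|\le1$. The binomial probabilities in the definition of $c_j$ sum to one over $j$, and each has integral $1/k$ over $s$. The Cauchy–Schwarz inequality therefore gives
$$\sum_jc_j^2\le\frac1k\int_0^1\omega_{\alpha'}(s)^2\,ds=O(1/k).$$
The integral is bounded for $\alpha'$ near $\alpha$, because $\alpha>0$.

Split the integral defining $Q_\varphi(c)$ into three ranges. The range $|x|\le k^{-2}$ contributes $O(k^{-2\alpha})$. On $|x|\ge k^{-1/2}$ the spectral density is $O(k^{(1-\alpha)/2})$, so by Parseval's identity this range contributes $O(k^{-(1+\alpha)/2})$. Both contributions are smaller than $v_k(\alpha')\asymp k^{-\alpha}$ by a power of $k$. On the remaining range,
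$$|1-e^{ix}|^{\alpha-1}\varphi(x)=\sigma^2|1-e^{ix}|^{\alpha'-1}\big(1+O(\eta_k\log k+k^{-\beta/2})\big).$$
Adenstedt's formula with exponent $\alpha'$ now gives (a).

(b) The number $1/h_k$ is the minimum of $Q_\varphi(c)$ subject to $\sum_jc_j=1$. Thus (a) gives the upper bound.

For the lower bound, let $c^0=c(\alpha)$, and let $\Sigma^0$ be the covariance matrix for $\varphi\equiv1$. The optimality of $c^0$ implies $\Sigma^0c^0=v_k(\alpha)\mathbf 1$. Hence, whenever $\sum_jc_j=1$, the Cauchy–Schwarz inequality in the spectral representation gives
$$v_k(\alpha)^2=(c'\Sigma^0c^0)^2\le Q_\varphi(c)\,Q_{1/\varphi}(c^0).$$
The function $1/\varphi$ satisfies the same assumptions as $\varphi$, with $\sigma^{-2}$ in place of $\sigma^2$. By (a), $Q_{1/\varphi}(c^0)\le(1+o(1))v_k(\alpha)/\sigma^2$, and the lower bound follows. ∎

**LEMMA 4.** *For all large $k$, $\mathbf P_\theta(\Omega_k^c)\le\exp(-k/b^9)$.*

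*Proof.* The sequence $Z_j(d)$ is centered, stationary, and Gaussian. Its spectral density with respect to $dx/2\pi$ is
$$|1-e^{idx}|^4\,|1-e^{ix}|^{\alpha-3}\varphi(x)\le4d^4\sup\varphi. \tag{3.9}$$
On $[-\pi,\pi]$ we have $|1-e^{ix}|^{\alpha-3}\varphi(x)=\sigma^2|x|^{\alpha-3}(1+O(|x|^\beta))$. Rescaling the variable of integration by $d$ gives
$$\mathbf E\hat A(d)=\sigma^2d^{2-\alpha}\big(\chi(\alpha)+O(d^{-\beta})\big).$$
Here the error integral converges because $\alpha-3+\beta<-1$, and the omitted tail $|y|>\pi d$ of $\chi(\alpha)$ is $O(d^{\alpha-2})$.

By (3.9), $N\hat A(d)$ is a sum of $N$ independent $\chi^2_1$ variables with nonnegative coefficients of size $O(b^4)$. Bernstein's inequality gives
$$\mathbf P_\theta\big(|\hat A(d)-\mathbf E\hat A(d)|>1\big)\le2\exp(-ck/b^8).$$
Thus, outside an event of probability at most $4\exp(-ck/b^8)$,
$$\hat A(d)=\sigma^2\chi(\alpha)d^{2-\alpha}(1+O(b^{-\beta})),\qquad d=b,\,2b.$$
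The function $\chi$ is smooth and positive on $(0,1)$. It follows that $\hat\alpha-\alpha=O(b^{-\beta})$ and $\hat\sigma^2/\sigma^2-1=O(b^{-\beta}\log b)$. Both errors are $o(\eta_k)$, and $4\exp(-ck/b^8)\le\exp(-k/b^9)$ for large $k$. ∎

## 4. APPLICATIONS OF THEOREM 1

Each index depends only on its own population. The families of Subsections 4.1–4.4 may therefore be combined freely in one problem.

For all of them the series in (R2) converges. For bounded outcomes this follows from Lemma 1. For normal outcomes it follows from the normal tail bound and $\operatorname{Var}S_a(k)=O(k^{2-\alpha_a})$. Thus part (3) of the theorem applies whenever the optimal population is unique.

### 4.1. Bounded Mixing Processes and Hidden Markov Models

Consider the following two families of stationary laws on $[0,1]^{\mathbb N}$.

(1) Fix numbers $\psi_g\in[0,\infty]$, $g\ge0$, with $\psi_g\to0$. Take all laws such that, whenever $\psi_g<\infty$,
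$$\mathbf P(A\cap B)\le(1+\psi_g)\mathbf P(A)\mathbf P(B) \tag{4.1}$$
for all $t$, $A\in\sigma(Y_1,\dots,Y_t)$, and $B\in\sigma(Y_j:j>t+g)$. Particular cases are all i.i.d. laws on $[0,1]$, and all stationary $q$-dependent laws for a given $q$.

(2) Fix a finite state space and $\delta>0$. Take all stationary hidden Markov models with transition probabilities at least $\delta$ and arbitrary emission laws on $[0,1]$.

**PROPOSITION 5.** *Both families satisfy* (B1)–(B3).

*Proof.* Inequality (4.1) is equivalent to $\mathbf E[FG]\le(1+\psi_g)\mathbf EF\,\mathbf EG$ for nonnegative continuous functions of finitely many of the respective coordinates. Hence family (1) is closed, and so compact. For an invariant event $A$, approximation by cylinder events in (4.1) gives $\mathbf P(A)\le(1+\psi_g)\mathbf P(A)^2$ for all large $g$. Thus every member is ergodic. Iterating (4.1) gives (B2) with $C=1+\psi_g$.

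Family (2) is a continuous image of a compact parameter set, and its members are ergodic. Every state has stationary probability at least $\delta$. The conditional law of the future given the past is therefore at most $1/\delta$ times its unconditional law. This gives (B2) with $g=0$ and $C=1/\delta$.

In both families the mean is continuous, so (B1) holds with $\Theta^l=\Theta$. Compactness and Lemma 2(b) show that
$$\bar w(\theta,z)=\inf\{I(\theta,\lambda):\lambda\in\Theta,\ \mu(\lambda)\ge z\}$$
is jointly lower semicontinuous. By Remark 2(b), it remains to show that $w=\bar w$ when $\mu(\theta)<z$.

If $z\ge1$, both are infinite. If $z<1$ and $\mu(\lambda)\ge z$, replace each outcome of $\lambda$ by 1, independently with probability $\varepsilon$. The new law $\lambda'$ belongs to the same family: in case (1) integrate out the independent replacements, and in case (2) change the emission laws. Its mean exceeds $z$. Its $k$-dimensional marginal is at least $(1-\varepsilon)^k$ times that of $\lambda$, so
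$$I(\theta,\lambda')\le I(\theta,\lambda)-\log(1-\varepsilon).$$
Let $\varepsilon\downarrow0$. ∎

The variables $H_a(t,n)$ are uniformly bounded in family (2), and in family (1) if $\sum_g\min(\psi_g,1)<\infty$. For problems made up of such populations (R1) holds, so part (3) also covers ties.

### 4.2. Markov Chains with Finite Support

Let $\Theta$ consist of all stationary chains of a given order $q\ge0$, with positive transition probabilities, on a known finite set of at least two real numbers. The case $q=0$ is the discrete model of [6]. If $\theta$ and $\lambda$ have transition probabilities $P$ and $Q$, then
$$I(\theta,\lambda)=\sum_{x,y}\mathbf P_\theta\big((Y_1,\dots,Y_q)=x\big)\,P(y\mid x)\log\frac{P(y\mid x)}{Q(y\mid x)}.$$

Let $\Theta^l$ be the set of chains whose transition probabilities are all at least $1/l$. Then (B1) holds. Every word of length $q$ has probability at least $l^{-q}$, so (B2) holds with $g=0$ and $C=l^q$.

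For (B3), let $(\theta_i,z_i)\to(\theta,z)$ in $\Theta^l\times\mathbb R$, with $w(\theta_i,z_i)\to c<\infty$. By the displayed formula, near minimizers $\lambda_i$ have transition probabilities bounded away from zero. A subsequence converges to some $\lambda\in\Theta$ with $\mu(\lambda)\ge z$ and $I(\theta,\lambda)\le c$.

Mix the $(q+1)$-dimensional marginal of $\lambda$ with a small point mass at $(y^*,\dots,y^*)$, where $y^*$ is the largest outcome. The result defines a nearby member of $\Theta$ with strictly larger mean. Hence $w(\theta,z)\le c$, and $w$ is jointly lower semicontinuous. Here again $H_a(t,n)$ is bounded.

### 4.3. Normal Autoregressions

Let $\Theta$ consist of all causal stationary Gaussian autoregressions of order at most $q$. The mean, the coefficients, and the innovation variance $\sigma^2>0$ are unknown. As before, let $h_k=\mathbf 1'\Sigma_k^{-1}\mathbf 1$, and put $h_0=0$.

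**PROPOSITION 6.** *This family satisfies* (B1)–(B3), *and*
$$K_a=\frac12\log\frac{1+\Delta_a^2h_{q+1}}{1+\Delta_a^2h_q}, \tag{4.2}$$
*where $h_q$ and $h_{q+1}$ are computed under $\theta_a$.*

*Proof.* An exhaustion of the parameter space by compact sets gives (B1).

For (B2) we use [7, Theorem 1]. It states that if jointly Gaussian blocks $X_i$ have covariance matrix $T=(T_{ij})$ with $T\le p\operatorname{diag}(T_{ii})$, then $\mathbf E\prod_iF_i(X_i)\le\prod_i(\mathbf EF_i(X_i)^p)^{1/p}$ for nonnegative measurable $F_i$.

On $\Theta^l$, the eigenvalues of all the matrices $\Sigma_k$ are at least some $c_0>0$, and the covariances decay at a uniform geometric rate. Choose $g$ so that $2\sum_{j>g}|\operatorname{Cov}(Y_1,Y_{1+j})|\le(p-1)c_0$ on $\Theta^l$. The part of $T$ outside the diagonal blocks then has norm at most $(p-1)c_0$. Hence (B2) holds with $C=1$.

Next let $\lambda$ have mean $\mu(\theta)+x$, innovation variance $s^2$, and prediction error filter $c=(1,c_1,\dots,c_q)'$. The chain rule gives
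$$I(\theta,\lambda)=\frac12\log\frac{s^2}{\sigma^2}-\frac12+\frac{c'(\Sigma_{q+1}+x^2\mathbf 1\mathbf 1')c}{2s^2}.$$
The minimum of the quadratic form over $c_1,\dots,c_q$ is
$$\frac{\det(\Sigma_{q+1}+x^2\mathbf 1\mathbf 1')}{\det(\Sigma_q+x^2\mathbf 1\mathbf 1')}=\sigma^2\,\frac{1+x^2h_{q+1}}{1+x^2h_q}.$$
The minimizer solves the Yule–Walker equations of a positive definite Toeplitz matrix, so it defines a causal autoregression. Minimizing also over $s^2$ gives the value
$$\frac12\log\frac{1+x^2h_{q+1}}{1+x^2h_q}.$$
This is continuous in $(\theta,x)$, and nondecreasing in $x\ge0$ because $h_{q+1}\ge h_q$. Both (4.2) and (B3) follow. ∎

The variables $H_a(t,n)$ are centered normal with bounded variances. Their expected maximum modulus is $O(\sqrt{\log n})$, as (R1) requires.

*Remark 3.* If the true outcomes are independent, then $h_k=k/\sigma^2$, and (4.2) becomes
$$K_a=\frac12\log\Big(1+\frac{\Delta_a^2}{\sigma^2+q\Delta_a^2}\Big).$$
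For $q=0$ this is the constant of [6, 9]. For $q\ge1$ it gives the exact price of guarding against dependence that is in fact absent. In particular, a policy that attains the bound in the i.i.d. normal model with unknown variances cannot be UF for autoregressions of order one.

### 4.4. Normal Distributions with Long Memory

Formula (2.1) covers fractional Gaussian noise with Hurst exponent $H\in(1/2,1)$, for which $\alpha=2-2H$. It also covers causal invertible fractional ARIMA processes of unknown orders with memory parameter $d\in(0,1/2)$, for which $\alpha=1-2d$. Over all laws (2.1), the single index (3.8) achieves
$$\mathbf E^{\pi^0}_{\boldsymbol\theta}T_n(a)\sim\left(\frac{2\sigma_a^2\,\Gamma(\alpha_a)\Gamma(1+\alpha_a)}{\Gamma((1+\alpha_a)/2)^2}\cdot\frac{\log n}{\Delta_a^2}\right)^{1/\alpha_a}.$$
The lower bound uses only shifts of the mean. Hence no UF policy can improve on this expression, even one that is told all the covariances. At $\alpha_a=1$ the expression reduces to the Lai–Robbins value $2\sigma_a^2\log n/\Delta_a^2$.

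When several long memory populations are optimal, parts (1) and (2) still hold, but we make no claim about $V_n^\pi$.

### 4.5. A Mixing Population for Which the Conclusion Fails

Let $\lambda$ be the law of a stationary 0–1 renewal sequence whose gaps $G$ between successive ones satisfy $\mathbf P(G=2^i)\propto\exp(-2^i)$, $i\ge0$. The gap law is aperiodic and has an exponential moment, so $\lambda$ is strongly mixing at an exponential rate (cf. [10]). For $2^{i-1}\le k<2^i$,
$$p_k:=\mathbf P_\lambda(Y_1=\dots=Y_k=0)=\frac{\mathbf E(G-k)^+}{\mathbf EG}=\exp(-2^i+O(i)).$$
Let population 1 pay a known constant in $(0,\mu(\lambda))$. Let $\Theta_2=\{\theta,\lambda\}$, where $\theta$ is the law of the zero sequence. Conditions (B1) and (B3) hold.

Apply the change of measure in Proposition 1 with $k=2^i-1$ and $n=\lceil e^{(1+\varepsilon)k}\rceil$. It shows that every UF policy has
$$\limsup_n\mathbf E_\theta T_n(2)/\log n\ge1.$$

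On the other hand, consider the policy that selects population 2 at time $t$ unless its $k$ outcomes so far are all zero and $p_k\le1/(t+1)$. Under $\lambda$ it errs at time $t$ with probability at most $1/(t+1)$. Under $\theta$ it has $T_n(2)\le\min\{k:p_k\le1/n\}=O(\log n)$. It is therefore UF. Taking $n=\lfloor1/p_{2^{i-1}}\rfloor$ gives
$$\liminf_n\mathbf E_\theta T_n(2)/\log n\le1/2.$$
Thus no choice of the constant $K_2$ makes both (1) and (2a) true in this model.

## REFERENCES

1. P. Abry and D. Veitch, Wavelet analysis of long-range-dependent traffic, *IEEE Trans. Inform. Theory* **44** (1998), 2–15.
2. R. K. Adenstedt, On large-sample estimation for the mean of a stationary random sequence, *Ann. Statist.* **2** (1974), 1095–1107.
3. S. Agrawal, S. Juneja, and W. M. Koolen, Regret minimization in heavy-tailed bandits, *in* "Proc. Conference on Learning Theory," 2021.
4. V. Anantharam, P. Varaiya, and J. Walrand, Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards, *IEEE Trans. Automat. Control* **32** (1987), 977–982.
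5. A. R. Barron, The strong ergodic theorem for densities: Generalized Shannon–McMillan–Breiman theorem, *Ann. Probab.* **13** (1985), 1292–1303.
6. A. N. Burnetas and M. N. Katehakis, Optimal adaptive policies for sequential allocation problems, *Adv. in Appl. Math.* **17** (1996), 122–142.
7. W.-K. Chen, N. Dafnis, and G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, *Adv. Math.* **280** (2015), 643–689.
8. T. Chiyonobu and S. Kusuoka, The large deviation principle for hypermixing processes, *Probab. Theory Related Fields* **78** (1988), 627–649.
9. W. Cowan, J. Honda, and M. N. Katehakis, Normal bandits of unknown means and variances, *J. Mach. Learn. Res.* **18** (2018), no. 154, 1–28.
10. Yu. A. Davydov, Mixing conditions for Markov chains, *Theory Probab. Appl.* **18** (1973), 312–328.
11. A. Dembo and O. Zeitouni, "Large Deviations Techniques and Applications," 2nd ed., Springer, New York, 1998.
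12. L. Fan and P. W. Glynn, The fragility of optimized bandit algorithms, arXiv:2109.13595.
13. T. L. Graves and T. L. Lai, Asymptotically efficient adaptive choice of control laws in controlled Markov chains, *SIAM J. Control Optim.* **35** (1997), 715–743.
14. J. Honda and A. Takemura, An asymptotically optimal bandit algorithm for bounded support models, *in* "Proc. Conference on Learning Theory," 2010.
15. T. L. Lai and H. Robbins, Asymptotically efficient adaptive allocation rules, *Adv. in Appl. Math.* **6** (1985), 4–22.
16. T. L. Lai and S. Yakowitz, Machine learning and nonparametric bandit theory, *IEEE Trans. Automat. Control* **40** (1995), 1199–1209.
17. V. Moulos, Finite-time analysis of round-robin Kullback–Leibler upper confidence bounds for optimal adaptive allocation with multiple plays and Markovian rewards, *in* "Advances in Neural Information Processing Systems 33," 2020.
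18. A. Ram and A. Ramdas, Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$, arXiv:2604.03218, 2026.
19. A. Ramdas, Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values, arXiv:2612.15875, 2026.
20. C. Tekin and M. Liu, Online learning of rested and restless bandits, *IEEE Trans. Inform. Theory* **58** (2012), 5588–5611.
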